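# LAVR: Locally Accelerated Variance-Reduced Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *LAVR*, an accelerated method for convex finite sums that is driven by local smoothness. Shi et al. analyzed a version of *SARAH* whose smoothness constants $L_i^t$ need to hold only on line segments. Their rate is governed by $\sum_iL_i^t/(n\mu)$. We replace this quantity by $\sum_i\sqrt{L_i^t/(n\mu)}$, a rate previously known for fixed global constants. We then give a version in which every evaluation of a local constant is counted. For $(L_{0,i},L_{1,i})$-smooth components it sharpens the recent bound of Rudomanov et al., and under mild conditions it is minimax optimal up to logarithms for the given list of constants.

## 1 Introduction

The subject of this paper is the problem

$$\min_{w\in\mathbb R^d}\Big[P(w):=\frac1n\sum_{i=1}^nf_i(w)\Big].\tag{1}$$

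Every $f_i$ is convex and twice continuously differentiable, and no gradient is assumed globally Lipschitz. We fix a minimizer $w^*$ and write $P^*=P(w^*)$. The Bregman divergence of $f_i$ is

$$D_i(u,u')=f_i(u)-f_i(u')-\langle\nabla f_i(u'),u-u'\rangle.$$

A function is *$L$-smooth on a set* if its Hessian has norm at most $L$ there. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, and $\lesssim$ hides absolute constants.

### 1.1 Main Contributions

**An accelerated rate under line-segment smoothness.** Let $P$ be $\mu$-strongly convex, let $L_i^t$ be the local constant of $f_i$ at step $t$, and let $\bar L^t=\frac1n\sum_iL_i^t$. Theorem 3.1 improves the main theorem of Shi et al. (2021). The table shows the order of the number of gradients needed to halve the error.

| Result | Constants | Cost of halving |
|---|---|---|
| Shi et al. (2021) | local | $n+\bar L^t/\mu$ |
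| Allen-Zhu (2018) | global | $n+\sqrt{\sum_iL_i/\mu}$ |
| Jin, Sidford and Tian (2022) | global | $n+\sum_i\sqrt{L_i/(n\mu)}$ |
| Theorem 3.1 | local | $n+\sum_i\sqrt{L_i^t/(n\mu)}$ |

In both local rows, the second term enters through its harmonic mean along the run, and the work of finding the constants is not counted.

**A bound that counts every query.** For logistic, Poisson and $(L_0,L_1)$-smooth losses, Theorem 4.2 counts all queries and has a leading term that depends only on the curvature at $w^*$. Corollary 4.3 answers Open Question 2 of Rudomanov et al. (2026), on individual constants $(L_{0,i},L_{1,i})$, up to logarithms. Its upper bound holds for every list of constants, and its lower bound holds under the conditions stated there.

### 1.2 Related Work

**Local smoothness.** Shi et al. (2021, Theorem 3.1) run *SARAH* (Nguyen et al., 2017) with step-sizes $\eta_t=1/L^t$, where $L^t$ is the maximum or the mean of the $L_i^t$. They state the contraction factor

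$$\frac1{\mu\mathcal H}+\frac{\eta_0L^0}{2-\eta_0L^0},\qquad\mathcal H=\sum_t\eta_t.$$

At $\eta_0=1/L^0$ the second term equals one, so the steps must be shortened by a constant factor before the bound contracts. The table assumes this adjustment. Earlier, Vainsencher, Liu and Zhang (2015) used smoothness near the optimum in *SVRG* and *SDCA*. For a single function, Mishkin et al. (2024) prove path-dependent accelerated rates.

**Acceleration and sampling.** Sampling by square roots of smoothness constants comes from coordinate descent (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). It was brought to finite sums with global constants by Jin, Sidford and Tian (2022) and by Wang and Zhang (2022).

We take the interpolation toward an anchor from *Katyusha* (Allen-Zhu, 2018) and *MiG* (Zhou et al., 2018). One anchor per component appears in *SSNM* (Zhou et al., 2019), and our predictor step is that of Rakhlin and Sridharan (2013). The new ingredient in Section 3 is a rule for returning the anchors to a common trajectory. It permits all constants and probabilities to change at every step.

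**Generalized smoothness.** Rudomanov et al. (2026) study sums of $(L_0,L_1)$-smooth functions (Zhang et al., 2020). With distance bound $R$, heterogeneity $\delta$ and accuracy $\varepsilon$, they show that the complexity is, up to logarithms,

$$T_0=n+n(L_1R)^{2/3}+\sqrt{n(L_0+L_1^2\delta)R^2/\varepsilon+n(L_1R)^2}.$$

For unequal components their bound uses the mean of the $L_{0,i}$ and the maximum of the $L_{1,i}$. The exponent $2/3$ goes back to ball acceleration (Carmon et al., 2020), which rests on the movement bound of Monteiro and Svaiter (2013). The merging operation of Section 4 supplies such a bound at several scales at once. Our doubling blocks follow *SVRG++* (Allen-Zhu and Yuan, 2016).

## 2 Motivation

Consider logistic regression, $f_i(w)=\varphi(a_i^Tw)+\frac\lambda2\|w\|^2$, with $\varphi(r)=\log(1+e^{-r})$ and $\|a_i\|=1$. Then

$$\|\nabla^2f_i(w)\|=\lambda+\varphi''(a_i^Tw).$$

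All global constants equal $\lambda+1/4$. The local ones become very unequal during training, because $\varphi''$ decays exponentially in the margin.

Suppose that $\mu=\lambda=n^{-2}$. Suppose also that, in the current region, $\sqrt n$ examples have curvature of order one and the others have curvature $O(1/n)$. Each of the first three rows of the table then gives $n^{3/2}$. Even an accelerated rate $\sqrt{n\bar L^t/\mu}$ would give $n^{5/4}$. The last row gives $O(n)$.

To obtain the last rate, a method must revisit different components at different frequencies, and it must change those frequencies as the margins change.

## 3 Theoretical Analysis

This section states the theoretical method and its guarantee. All proofs are in Appendix A.

Each component keeps an *anchor* $\phi_i$, which is a past iterate, and a stored gradient $y_i$. Let $\Pi$ be the projection onto a closed convex set $\mathcal W\ni w^*$. Given $\eta_t>0$, weights $\beta_i^t>0$ and probabilities $p_i^t>0$, both of our algorithms use the step

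$$\begin{aligned}
&v_t=\frac1n\sum_iy_i,\qquad x_t=\Pi(z_t-\eta_tv_t),\qquad q_i^t=\frac{\beta_i^t\phi_i+x_t}{1+\beta_i^t},\\
&z_{t+1}=\Pi\Big(z_t-\eta_tv_t-\frac{\eta_t}{np_j^t}\big(\nabla f_j(q_j^t)-y_j\big)\Big),\qquad j\sim p^t,\\
&A_{t+1}=A_t+\eta_t,\qquad w_{t+1}=\frac{A_tw_t+\eta_tx_t}{A_{t+1}}.
\end{aligned}\tag{2}$$

The parameters of a step are determined by the history before $j$ is drawn.

**Algorithm 1** (*Theoretical-LAVR*). The parameters are $B>0$ and the inner loop size $m$. Take $\mathcal W=\mathbb R^d$ and a point $\tilde w_0$. For $k=1,2,\dots$:

1. Set $w_0=z_0=\tilde w_{k-1}$ and $A_0=B$. For all $i$, set $\phi_i=w_0$, $y_i=\nabla f_i(w_0)$ and $\chi_i=0$.
2. For $t=0,\dots,m-1$:
   - Choose local constants $L_i^t>0$ and put
   $$\beta_i^t=\sqrt{BL_i^t/n},\qquad p_i^t=\frac{\beta_i^t}{\sum_l\beta_l^t},\qquad\eta_t=\frac B{2\sum_l\beta_l^t}.$$
   - Perform step (2).
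   - For each $i$, add $p_i^t$ to $\chi_i$. If now $\chi_i\ge1$, reset $\phi_i=w_{t+1}$, $y_i=\nabla f_i(w_{t+1})$ and $\chi_i=0$.
3. Set $\tilde w_k=w_m$.

The constants must satisfy, for every $i$,

$$\|\nabla f_i(q_i^t)-\nabla f_i(\phi_i)\|^2\le2L_i^tD_i(\phi_i,q_i^t)+\frac{(L_i^t)^2\|q_i^t-\phi_i\|^2}{(t+2)^4}.\tag{3}$$

Without its last term, this is the secant estimate used for a single function by Li and Lan (2023). Any one of the following line-segment conditions implies (3).

- **(a)** $f_i$ is $L_i^t$-smooth on $\{\phi_i-\eta e:0\le\eta\le1/L_i^t\}$, where $e=\nabla f_i(\phi_i)-\nabla f_i(q_i^t)$.
- **(b)** $f_i(w)=\varphi_i(a_i^Tw)+\frac\lambda2\|w\|^2$ with $\varphi_i$ convex and $\lambda\ge0$, and $f_i$ is $L_i^t$-smooth on $[\phi_i,q_i^t]$.
- **(c)** $f_i$ is $\frac{L_i^t}{3\log(t+2)}$-smooth on $[\phi_i,q_i^t]$.

Condition (a) has the form of the hypothesis of Shi et al. In (b) and (c), the segment is known without evaluating a new gradient.

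As in their work, the constants are defined implicitly, since the segments depend on them. They can be found by repeatedly doubling any constant that violates (c). All trial segments lie in one compact set, so this search terminates.

**Theorem 3.1.** *Suppose that $P$ is $\mu$-strongly convex and that (3) holds at every step. Let $m$ be fixed, or be an almost surely finite stopping time in each outer loop. Let $\mathcal H_k=\sum_{t<m}\eta_t$ in outer loop $k$, and define*

$$\sigma_k=\frac{B+1/\mu}{B+\mathcal H_k}.$$

*Then Algorithm 1 satisfies*

$$\mathbb E\left[\frac{P(\tilde w_k)-P^*}{\prod_{l=1}^k\sigma_l}\right]\le P(\tilde w_0)-P^*.$$

*For $\alpha\in(0,1)$, with probability at least $1-\alpha$, simultaneously for all $k$,*

$$P(\tilde w_k)-P^*\le\frac1\alpha\Big(\prod_{l=1}^k\sigma_l\Big)\big(P(\tilde w_0)-P^*\big).$$

*Given the constants, an outer loop evaluates at most $n+2m$ component gradients.*

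The factors $\sigma_l$ are random, so they belong inside the expectation. The theorem also controls gradients: $\|\nabla P(w)\|^2\le2L(P(w)-P^*)$ whenever $P$ is $L$-smooth on $[w,w-\nabla P(w)/L]$.

**Corollary 3.2.** *Take $B=1/\mu$ and put*

$$\kappa_t=\sum_{i=1}^n\sqrt{\frac{L_i^t}{n\mu}}.$$

*End each inner loop as soon as $\sum_t1/\kappa_t\ge6$, and suppose that this occurs almost surely. Then $\mathbb E[P(\tilde w_k)-P^*]\le2^{-k}(P(\tilde w_0)-P^*)$. Each outer loop uses at most $n+2+12\hat\kappa$ gradients. Here $\hat\kappa$ is the harmonic mean of $\kappa_0,\dots,\kappa_{m-2}$, or zero if $m=1$.*

By Cauchy–Schwarz,

$$\kappa_t\le\sqrt{n\bar L^t/\mu}\le\tfrac12\big(n+\bar L^t/\mu\big).$$

As a function of the local constants, the new bound is therefore never of larger order than that of Shi et al. The two methods do evaluate their constants along different paths.

Fixed global constants satisfy (a), and they recover the rate of Jin, Sidford and Tian. For equal global constants, that rate is optimal up to logarithms (Woodworth and Srebro, 2016).

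Algorithm 1 needs $n$ local constants per step, as its predecessor does. The next section removes this cost for a class of losses that includes the example of Section 2.

## 4 LAVR

### 4.1 Estimate Local Smoothness

We now read the local constant from a single query.

**Assumption 4.1.** Numbers $M_i>0$ are known. A query at $(i,u)$ returns $\nabla f_i(u)$ and a number $s_i(u)>0$. For all $u,u'$,

$$\|\nabla^2f_i(u)\|\le s_i(u)\le e^{M_i\|u-u'\|}s_i(u'),\tag{4}$$

$$s_i(u)\le3s_i(u')+8M_i^2\min\{D_i(u,u'),D_i(u',u)\}.\tag{5}$$

We write $\|M\|=(\sum_iM_i^2)^{1/2}$. Lemma A.3 verifies the assumption for two standard classes.

- If $\|\nabla^2f_i\|\le L_{0,i}+L_{1,i}\|\nabla f_i\|$ with positive constants, take $s_i=L_{0,i}+L_{1,i}\|\nabla f_i\|$ and $M_i=L_{1,i}$. A query is then an ordinary gradient evaluation.
- Let $f_i(w)=\varphi_i(a_i^Tw)+\frac\lambda2\|w\|^2$, with $a_i\ne0$, $\lambda\ge0$, $\varphi_i''>0$ and $|\varphi_i'''|\le\varphi_i''$ (Bach, 2010). Take $s_i(w)=\lambda+\|a_i\|^2\varphi_i''(a_i^Tw)$ and $M_i=\|a_i\|$. This covers logistic, exponential and Poisson losses.

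### 4.2 Compute Step-size and Refresh Times

A constant stays valid while $q_i^t$ remains within about $1/M_i$ of the point where it was read. To make departures from this ball infrequent, we tie $z_t$ to auxiliary *centers*, one for each scale of the $M_i$.

By *time* we mean $A_t-A_0$, so that step $t$ has duration $\eta_t$. For each component, time is divided into *windows* with a fixed anchor. Windows are divided into *cells* with a fixed center. Cells are divided into *blocks* with a fixed stored gradient.

**Algorithm 2** (*LAVR*). The inputs are $\tilde w_0$, positive bounds $R\ge\|\tilde w_0-w^*\|$ and $\Delta\ge P(\tilde w_0)-P^*$, and a strong convexity parameter $\mu\ge0$. Let $\mathcal W$ be the ball of radius $R$ about $\tilde w_0$. For $k=1,2,\dots$:

1. **Scales.** Put $\Delta_k=2^{1-k}\Delta$, $R_k=\min\{2R,\sqrt{2\Delta_k/\mu}\}$ and $B=R_k^2/\Delta_k$, with $R_k=2R$ if $\mu=0$. Set $w_0=z_0=\tilde w_{k-1}$ and $A_0=B$. Let $K_i$ be the least of $1,2,4,\dots$ that is at least $(6M_iR_k)^{2/3}$. For the whole loop, fix
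$$\beta_i=\Big\lceil K_i+M_i^2R_k/\|M\|+\sqrt{Bs_i(w_0)/n}\Big\rceil.$$

2. **Centers.** Let $J$ be the number of distinct values among the $K_i$. For each such value $K$, set $c_K=w_0$ and $\rho_K=R_k/\sqrt K$. Put $\rho=\min_K\rho_K$.

3. Repeat the following until the time is $15B$.
   - **Windows.** Whenever the time is a multiple of $B/(2\beta_i)$, begin a window of $i$ by setting $\phi_i=w_t$.
   - **Cells.** Open a cell of $i$ if a window of $i$ has just begun or $c_{K_i}$ has just been merged. Put $\gamma_i=1/(n\beta_i)$ in the first case and $\gamma_i=1/(nJ)$ otherwise. Query $\hat q_i=(\beta_i\phi_i+c_{K_i})/(1+\beta_i)$ and set
   $$y_i=\nabla f_i(\hat q_i),\qquad L_i=3s_i(\hat q_i),\qquad\nu_i=\frac{8L_i}{n(1+\beta_i)}.$$
   - **Blocks.** When the age of the current cell of $i$ equals $2^l\gamma_i/\nu_i$ for an integer $l\ge0$, set $y_i=\nabla f_i(\bar q_i)$. Here $\bar q_i$ is the $\eta$-weighted mean of the points $q_i^s$ in the cell so far.
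   - **Step.** Put $p_i^t=\nu_i/\sum_l\nu_l$. Let $\eta_t$ be the smaller of $1/\sum_l\nu_l$ and the time to the next scheduled end of a window or block. If this would give $\|x_t-z_t\|>\rho$, decrease $\eta_t$ until equality holds. Perform step (2).
   - **Merges.** While $\|z_{t+1}-c_K\|>\rho_K$ for some $K$, take the least such $K$ and replace both points by $(Jz_{t+1}+c_K)/(J+1)$.

4. Let $\tilde w_k$ be the last $w_t$.

The mean $\bar q_i$ needs no per-step work. If the cell opened at step $t_0$, the corresponding mean of the $x_s$ is $(A_tw_t-A_{t_0}w_{t_0})/(A_t-A_{t_0})$.

### 4.3 Convergence Guarantees

**Theorem 4.2.** *Under Assumption 4.1, each loop of Algorithm 2 ends almost surely, and $\mathbb E[P(\tilde w_k)-P^*]\le2^{-k}\Delta$. The expected number of queries in loop $k$ is $O(T_k\log^2(2T_k))$, where*

$$T_k=n+\sum_i(M_iR_k)^{2/3}+\|M\|R_k+R_k\sum_i\sqrt{\frac{s_i(w^*)}{n\Delta_k}}.$$

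*Put $F=\sum_i(M_iR)^{2/3}+\|M\|R$. The expected number of queries to reach expected error $\varepsilon\le\Delta/2$ is*

$$\tilde O\Big(F+\Big(n+\sum_i\sqrt{\frac{s_i(w^*)}{n\mu}}\Big)\log\frac\Delta\varepsilon\Big)\quad\text{if }\mu>0,$$

$$\tilde O\Big(n+F+R\sum_i\sqrt{\frac{s_i(w^*)}{n\varepsilon}}\Big)\quad\text{if }\mu=0.$$

*In the first bound, the hidden logarithms do not depend on $\varepsilon$.*

The algorithm is not given the numbers $s_i(w^*)$.

We now specialize to the class of Rudomanov et al., with individual constants $L_{0,i}\ge0$ and $L_{1,i}>0$. It consists of the problems (1), in any dimension, that satisfy

$$\|\nabla^2f_i\|\le L_{0,i}+L_{1,i}\|\nabla f_i\|,\quad\|w^*\|\le R,\quad P(0)-P^*\le\Delta,\quad P^*-\frac1n\sum_i\inf f_i\le\delta.$$

Its *complexity* is the least worst-case expected number of queries to $(f_i,\nabla f_i)$ among randomized methods with expected error at most $\varepsilon$.

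**Corollary 4.3.** *Let $n\ge2$ and $\Delta\ge2\varepsilon$. The complexity of this class is $\tilde O(T)$, where*

$$T=n+\sum_i(L_{1,i}R)^{2/3}+R\sum_i\sqrt{\frac{L_{0,i}}{n\varepsilon}}+R\sqrt{\Big(1+\frac\delta\varepsilon\Big)\sum_iL_{1,i}^2}.$$

*Suppose further that $L_{1,i}^2R^2\delta\ge3\varepsilon$ for all $i$, and that in each of the lists $(L_{0,i})$ and $(L_{1,i})$ the largest entry is at most twice the second largest. Then the complexity is also $\tilde\Omega(T)$.*

We always have $T\lesssim T_0$. The second term of $T$ can be smaller than its counterpart by a factor of order $n$, and the last two terms by a factor of order $\sqrt n$. For equal constants, $T$ and $T_0$ have the same order, and our bound carries up to three logarithms where theirs carries two. The lower bound is a reduction to theirs.

## 5 Conclusion

Smoothness on line segments suffices for acceleration with square-root sampling, even when the constants change at every step. When curvature varies at a controlled rate, the constants can also be obtained within the same query budget, up to logarithms and an additive term that is necessary in the worst case.

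Both methods store $O(n)$ vectors, whereas *SARAH* stores $O(1)$. Algorithm 2 requires $R$, $\Delta$ and the $M_i$. We have not tested either method numerically.

## Appendix A: Technical Results and Proofs

Section A.1 verifies the smoothness conditions, and Section A.2 proves two lemmas shared by both algorithms. Sections A.3–A.5 prove the results of Sections 3 and 4.

### A.1 Technical Preliminaries

In this subsection we omit the component index.

**Lemma A.1.** *Let $e=\nabla f(u)-\nabla f(u')$. If $f$ is $L$-smooth on $[u,u-\eta e]$, then $D(u,u')\ge(\eta-L\eta^2/2)\|e\|^2$. For $\eta=1/L$ this reads $\|e\|^2\le2LD(u,u')$.*

*Proof.* The convex function $\psi=f-\langle\nabla f(u'),\cdot\rangle$ is minimized at $u'$, and $\nabla\psi(u)=e$. Hence
$$D(u,u')=\psi(u)-\psi(u')\ge\psi(u)-\psi(u-\eta e).$$
Taylor's formula on the segment gives the claim. ∎

**Lemma A.2.** *Each of (a), (b) and (c) implies (3).*

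*Proof.* Put $e=\nabla f(\phi)-\nabla f(q)$ and $u=q-\phi$. Case (a) is Lemma A.1.

For (b), let $b$ be the maximum of $\varphi''$ between $r=a^T\phi$ and $r'=a^Tq$. If $b>0$, the point $r-(\varphi'(r)-\varphi'(r'))/b$ lies between $r$ and $r'$. Lemma A.1 then gives $|\varphi'(r)-\varphi'(r')|^2\le2bD_\varphi(r,r')$, and this also holds if $b=0$. By Cauchy–Schwarz,
$$\|e\|\le\|a\|\sqrt{2bD_\varphi(r,r')}+\lambda\|u\|\le\sqrt{2(\|a\|^2b+\lambda)D(\phi,q)}.$$
Finally, $\|a\|^2b+\lambda\le L^t$.

For (c), put $H_r=\nabla^2f(\phi+ru)$ and $\ell=L^t/(3\log(t+2))$. We have $D(\phi,q)=\int_0^1r\,u^TH_ru\,dr$ and $\|H_ru\|^2\le\ell\,u^TH_ru$. For $\theta\in(0,1)$, Cauchy–Schwarz gives
$$\|e\|\le\theta\ell\|u\|+\int_\theta^1\sqrt{\ell\,u^TH_ru}\,dr\le\theta\ell\|u\|+\sqrt{\ell\log(1/\theta)D(\phi,q)}.$$
Take $\theta=(t+2)^{-2}$ and square. Since $2\ell^2\le(L^t)^2$ and $\ell\log(1/\theta)\le L^t$, we obtain (3). ∎

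**Lemma A.3.** *Both classes in Section 4.1 satisfy Assumption 4.1. In the first class, moreover, $s(u)\le3L_0+8L_1^2(f(u)-\inf f)$.*

*Proof.* In both classes, $|s'|\le Ms$ almost everywhere along any unit-speed line. This gives (4). For (5) we may assume $s(u)>3s(u')$.

In the first class, $e=\nabla f(u)-\nabla f(u')$ satisfies $M\|e\|\ge s(u)-s(u')>\frac23s(u)$. By (4), $f$ is $\frac43s(u)$-smooth within distance $1/(4M)$ of either point. Lemma A.1 with $\eta=1/(4M\|e\|)$ bounds both divergences from below by
$$\frac{\|e\|}{4M}-\frac{s(u)}{24M^2}\ge\frac{s(u)}{8M^2}.$$
If $s(u)>3L_0$, the same step with $e=\nabla f(u)$ decreases $f$ by at least $s(u)/(8M^2)$. This proves the additional claim.

In the second class, $s(u)>3s(u')$ forces $|a^T(u-u')|>1$. At distance $r$ from $a^Tu$, the function $\varphi''$ is at least $e^{-r}\varphi''(a^Tu)$. Both divergences are therefore at least
$$\varphi''(a^Tu)\min\Big\{\int_0^1re^{-r}dr,\int_0^1(1-r)e^{-r}dr\Big\}\ge\frac{\varphi''(a^Tu)}4.$$
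Since $\lambda\le s(u')$, (5) follows. ∎

### A.2 The Common Step

Fix an outer loop and condition on the history before it. Let $\mathbb E_t$ denote expectation given the history before the draw at step $t$. For fixed $t$ there are finitely many histories, so all quantities below are integrable. A superscript $t$ denotes the value in use at step $t$.

Put $h_i(w)=D_i(w,w^*)/n$. These functions are convex and nonnegative, and $\sum_ih_i=P-P^*$. Define

$$U_i^t=Bh_i(w_0)+\sum_{s<t}\eta_s\big[(1+\beta_i^s)h_i(q_i^s)-\beta_i^sh_i(\phi_i^s)\big],\qquad U^t=\sum_iU_i^t,$$

$$V_i^t=\frac{\eta_t^2}{n^2p_i^t}\|\nabla f_i(q_i^t)-y_i^t\|^2.$$

**Lemma A.4.** *Step (2) satisfies*

$$\begin{aligned}
&U^{t+1}+\tfrac12\|x_t-z_t\|^2+\mathbb E_t\big[\tfrac12\|z_{t+1}-w^*\|^2+\tfrac14\|z_{t+1}-x_t\|^2\big]\\
&\qquad\le U^t+\tfrac12\|z_t-w^*\|^2+\sum_i\Big[V_i^t-\frac{\eta_t\beta_i^t}nD_i(\phi_i^t,q_i^t)\Big].
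\end{aligned}$$

*Proof.* Omit $t$, and write $z^+=z_{t+1}$ and $\xi=(\nabla f_j(q_j)-y_j)/(np_j)$. The two projections give
$$\eta\langle v,x-z^+\rangle\le\tfrac12\big(\|z-z^+\|^2-\|z-x\|^2-\|x-z^+\|^2\big),$$
$$\eta\langle v+\xi,z^+-w^*\rangle\le\tfrac12\big(\|z-w^*\|^2-\|z-z^+\|^2-\|z^+-w^*\|^2\big).$$
Adding these to $\eta\langle\xi,x-z^+\rangle\le\eta^2\|\xi\|^2+\frac14\|x-z^+\|^2$ yields
$$\eta\langle v+\xi,x-w^*\rangle\le\tfrac12\|z-w^*\|^2-\tfrac12\|z^+-w^*\|^2-\tfrac12\|x-z\|^2-\tfrac14\|z^+-x\|^2+\eta^2\|\xi\|^2.$$

Since $\nabla P(w^*)=0$, we have $\mathbb E_t[v+\xi]=\sum_i\nabla h_i(q_i)$. Also, $\eta^2\mathbb E_t\|\xi\|^2=\sum_iV_i$. Finally, $x=q_i+\beta_i(q_i-\phi_i)$, so convexity gives
$$\langle\nabla h_i(q_i),x-w^*\rangle\ge h_i(q_i)+\beta_i\big[h_i(q_i)-h_i(\phi_i)+D_i(\phi_i,q_i)/n\big].$$
Take expectations and sum over $i$. ∎

**Lemma A.5.** *In both algorithms, $U_i^t\ge A_th_i(w_t)$ for all $i$ and $t$. In particular, $U^t\ge A_t(P(w_t)-P^*)$.*

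*Proof.* Suppose the anchor of $i$ was set to $w_{t_0}$ and is kept during steps $t_0,\dots,t-1$. Put $b=\sum_{s=t_0}^{t-1}\eta_s\beta_i^s$.

In Algorithm 1, $\eta_s\beta_i^s=Bp_i^s/2$ and the counter $\chi_i$ stays below two, so $b\le B$. In Algorithm 2, $b\le B/2$. In either case $b\le A_{t_0}$. Hence all coefficients are nonnegative in the identity

$$A_tw_t=(A_{t_0}-b)w_{t_0}+\sum_{s=t_0}^{t-1}\eta_s(1+\beta_i^s)q_i^s.\tag{6}$$

The coefficients on the right sum to $A_t$, so Jensen's inequality gives
$$A_th_i(w_t)-A_{t_0}h_i(w_{t_0})\le U_i^t-U_i^{t_0}.$$
Sum over the successive anchors of $i$, starting from $U_i^0=A_0h_i(w_0)$. ∎

### A.3 Theoretical-LAVR

*Proof of Theorem 3.1.* We have $\eta_t/p_i^t=B/(2\beta_i^t)$, $BL_i^t/n=(\beta_i^t)^2$ and $\|q_i^t-\phi_i^t\|\le\|x_t-\phi_i^t\|/\beta_i^t$. Thus (3) gives

$$V_i^t\le\frac{\eta_t\beta_i^t}nD_i(\phi_i^t,q_i^t)+\frac{p_i^t\|x_t-\phi_i^t\|^2}{4(t+2)^4}.$$

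Let $e_t$ be the sum of the last terms over $i$, and put
$$Q_t=\sum_{s<t}\big(\|x_s-z_s\|^2+\|z_{s+1}-x_s\|^2\big).$$
By Lemma A.4,
$$Y_t=U^t+\tfrac12\|z_t-w^*\|^2+\tfrac14Q_t-\sum_{s<t}e_s$$
is a supermartingale.

Each anchor $\phi_i^s$ lies in the convex hull of $z_0,x_0,\dots,x_{s-1}$. Its distance from $x_s$ is therefore at most the length of the path $z_0,x_0,z_1,\dots,z_s,x_s$. This path has $2s+1$ edges, so $\|x_s-\phi_i^s\|^2\le(2s+1)Q_{s+1}$. It follows that
$$\sum_{s<t}e_s\le\frac{Q_t}4\sum_{s\ge0}\frac{2s+1}{(s+2)^4}\le\frac{Q_t}4.$$

Lemma A.5 now gives $Y_t\ge A_t(P(w_t)-P^*)\ge0$. By optional stopping and strong convexity,
$$\mathbb E\big[(B+\mathcal H_k)(P(w_m)-P^*)\big]\le B(P(w_0)-P^*)+\tfrac12\|w_0-w^*\|^2\le\Big(B+\frac1\mu\Big)(P(w_0)-P^*).$$
Thus $(P(\tilde w_k)-P^*)/\prod_{l\le k}\sigma_l$ is a nonnegative supermartingale in $k$. This proves the first claim, and Ville's maximal inequality proves the second.

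The sum of the counters grows by one per step, and each reset removes at least one. There are therefore at most $m$ resets. Adding the $m$ samples and the $n$ initial gradients gives $n+2m$. ∎

*Proof of Corollary 3.2.* Here $\mu\eta_t=1/(2\kappa_t)$, so $\mu\mathcal H_k\ge3$ and $\sigma_k\le1/2$. Since $\sum_{t\le m-2}1/\kappa_t<6$, we have $m\le1+6\hat\kappa$. ∎

### A.4 LAVR

Fix loop $k$, and let $m\le\infty$ be its number of steps. All iterates and centers lie in $\mathcal W$. Let
$$Z_t=\tfrac12\|z_t-w^*\|^2+\frac1{2J}\sum_K\|c_K^t-w^*\|^2.$$
A merge with $c_K$ lowers this quantity by exactly $\|z-c_K\|^2/(2(J+1))$, which is at least $\rho_K^2/(4J)$. So only finitely many merges follow each step.

After the merges, $\|z_t-c_K\|\le\rho_K$, and hence $\|x_t-c_K\|\le2\rho_K$ for all $K$. Throughout a cell of $i$ we therefore have

$$\|q_i^t-\hat q_i\|\le r_i:=\frac{2\rho_{K_i}}{1+\beta_i}\le\frac{2R_k}{K_i^{3/2}}\le\frac1{3M_i}.\tag{7}$$

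For a set $I$ of steps, put $\eta(I)=\sum_{s\in I}\eta_s$, and let $\bar q_I$ be the $\eta$-weighted mean of the $q_i^s$ over $I$. Define the Jensen gap
$$G_i(I)=\sum_{s\in I}\eta_sh_i(q_i^s)-\eta(I)h_i(\bar q_I)\ge0.$$

**Lemma A.6.** *If $I$ is a cell of $i$, or an initial part of one, then*
$$\sum_{s\in I}V_i^s\le\frac{1+\beta_i}2G_i(I)+\frac{\gamma_i\rho_{K_i}^2}{16}.$$

*Proof.* By (4) and (7), $f_i$ is $L_i$-smooth within distance $3r_i$ of $\hat q_i$. If $u,u'$ are within $r_i$ of $\hat q_i$, their gradients differ by at most $2r_iL_i$. The segment of Lemma A.1 then stays in the larger ball, so

$$\|\nabla f_i(u)-\nabla f_i(u')\|^2\le2L_iD_i(u,u').\tag{8}$$

Since $\eta_s/p_i^s\le1/\nu_i$, we also have
$$V_i^s\le\frac{\eta_s}{n^2\nu_i}\|\nabla f_i(q_i^s)-y_i^s\|^2.$$

In the first block, this norm is at most $L_ir_i=n\nu_i\rho_{K_i}/4$, and the duration is at most $\gamma_i/\nu_i$. The first block thus contributes at most $\gamma_i\rho_{K_i}^2/16$.

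Let $I''$ be a later block, possibly incomplete, and let $I'$ be the part of the cell before it. Then $\eta(I'')\le\eta(I')$, and $y_i=\nabla f_i(\bar q_{I'})$ on $I''$. With $\bar q=\bar q_{I'\cup I''}$, (8) gives

$$\begin{aligned}
n\big[G_i(I'\cup I'')-G_i(I')\big]&=\eta(I')D_i(\bar q_{I'},\bar q)+\sum_{s\in I''}\eta_sD_i(q_i^s,\bar q)\\
&\ge\frac1{2L_i}\sum_{s\in I''}\eta_s\big(\|y_i-\nabla f_i(\bar q)\|^2+\|\nabla f_i(q_i^s)-\nabla f_i(\bar q)\|^2\big)\\
&\ge\frac1{4L_i}\sum_{s\in I''}\eta_s\|\nabla f_i(q_i^s)-y_i\|^2.
\end{aligned}$$

Sum over the later blocks and use $4L_i/(n\nu_i)=(1+\beta_i)/2$. ∎

Let $N_K^t$ count the merges with $c_K$ before step $t$. Put
$$C_t=\frac1J\sum_KN_K^t\rho_K^2,\qquad\Psi=B(P(w_0)-P^*)+\|w_0-w^*\|^2+2R_k^2.$$

**Lemma A.7.** *Almost surely $m<\infty$. For every stopping time $\tau\le m$,*

$$\mathbb E\Big[\tfrac12U^\tau+\tfrac3{16}C_\tau+\tfrac12\sum_{s<\tau}\|x_s-z_s\|^2\Big]\le\Psi.\tag{9}$$

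*Proof.* Apply Lemma A.4 before the merges, and then account for the decrease of $Z$ at each merge. This shows that
$$U^t+Z_t+\tfrac14C_t+\tfrac12\sum_{s<t}\|x_s-z_s\|^2-\sum_{s<t}\sum_iV_i^s$$
is a supermartingale with initial value $\Psi-2R_k^2$.

In (6), replace the points of each cell by their mean before applying Jensen's inequality. The proof of Lemma A.5 then gives
$$U_i^t\ge A_th_i(w_t)+(1+\beta_i)\sum_IG_i(I),$$
where $I$ runs over the cells of $i$, truncated before step $t$.

Component $i$ has at most $30\beta_i$ windows, and each opens a cell with $\gamma_i=1/(n\beta_i)$. A merge with $c_K$ opens at most $n$ cells, each with $\gamma_i=1/(nJ)$ and $K_i=K$. Since $\rho_K\le R_k$, Lemma A.6 yields
$$\sum_{s<t}\sum_iV_i^s\le\tfrac12U^t+\tfrac{30}{16}R_k^2+\tfrac1{16}C_t.$$
Optional stopping proves (9) for bounded $\tau$.

By monotone convergence, there are almost surely finitely many merges and finitely many steps with $\|x_t-z_t\|=\rho$. There are then finitely many cells and blocks. Every other step either ends a block or has duration $1/\sum_i\nu_i$, and this duration takes finitely many positive values. Hence $m<\infty$. Fatou's lemma extends (9) to all $\tau\le m$. ∎

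To count the steps, we must control the curvature at the points $q_i^t$. By (5), the next lemma suffices.

**Lemma A.8.** *The sum $W=\sum_{t<m}\eta_t\sum_ih_i(q_i^t)$ satisfies $\mathbb EW\le122\Psi$.*

*Proof.* Let steps $t_0,\dots,t_1-1$ form a window of $i$. For $t_0\le t\le t_1$, Lemma A.5 gives

$$U_i^t\ge U_i^{t_0}-\frac B2h_i(w_{t_0})+\beta_i\sum_{s=t_0}^{t-1}\eta_sh_i(q_i^s)\ge\frac12U_i^{t_0}+\beta_i\sum_{s=t_0}^{t-1}\eta_sh_i(q_i^s).\tag{10}$$

This window therefore contributes at most $U_i^{t_1}/\beta_i$ to $W$. If another window $I'$ follows, it has duration $B/(2\beta_i)$, and (10) gives $U_i^t\ge U_i^{t_1}/2$ on it. Thus
$$\frac{U_i^{t_1}}{\beta_i}\le\frac4B\sum_{t\in I'}\eta_tU_i^t.$$
The last window contributes at most $U_i^m$. Summing over windows and components,
$$W\le U^m+\frac4B\sum_{t<m}\eta_tU^t=U^m+\frac4B\int_0^{15B}U^{\tau(\theta)}\,d\theta,$$
where $\tau(\theta)=\min\{t:A_t+\eta_t>B+\theta\}$.

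Since $\eta_t$ is fixed before the draw, $\tau(\theta)$ is a stopping time. By (9), $\mathbb EW\le2\Psi+60\cdot2\Psi$. ∎

*Proof of Theorem 4.2.*

**Accuracy.** Suppose inductively that $\mathbb E[P(\tilde w_{k-1})-P^*]\le\Delta_k$. The diameter of $\mathcal W$ and strong convexity give $\mathbb E\|\tilde w_{k-1}-w^*\|^2\le R_k^2$. Hence $\mathbb E\Psi\le4R_k^2$. Since $A_m=16B$, Lemma A.5 and (9) give
$$\mathbb E[P(\tilde w_k)-P^*]\le\frac{8R_k^2}{16B}=\frac{\Delta_k}2.$$

**The weights.** Condition again on the history before the loop, and put $X=\Psi/R_k^2\ge2$. By (5), $s_i(w_0)\le3s_i(w^*)+8nM_i^2h_i(w_0)$. By Cauchy–Schwarz, $\sum_iM_i\sqrt{Bh_i(w_0)}\le\|M\|\sqrt\Psi$. Therefore

$$\sum_i\beta_i\lesssim T_k\sqrt X.\tag{11}$$

**The sampling rates.** Let $\Lambda=\sum_{t<m}\eta_t\sum_i\nu_i^t$. From (4), (7) and two applications of (5),
$$\nu_i^t\lesssim\frac{s_i(q_i^t)}{n\beta_i}\lesssim\frac{s_i(w_0)}{n\beta_i}+\frac{M_i^2}{\beta_i}\big(h_i(w_0)+h_i(q_i^t)\big)\le\frac{\beta_i}B+\frac{\|M\|}{R_k}\big(h_i(w_0)+h_i(q_i^t)\big).$$
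The last inequality uses the definition of $\beta_i$. Since $\sum_t\eta_t=15B$, Lemma A.8 and (11) give

$$\mathbb E\Lambda\lesssim\sum_i\beta_i+\|M\|R_kX\lesssim T_kX.\tag{12}$$

**The blocks.** A cell of duration $\theta$ has at most
$$2+\max\{0,\log_2(\theta\nu_i/\gamma_i)\}\le2+\log_2(1/\gamma_i)+\theta\nu_i$$
blocks. The terms $\theta\nu_i$, summed over all cells, add up to $\Lambda$. By (9), $\mathbb EN_K^m\lesssim JKX$. The expected number of blocks is thus at most a constant times
$$\sum_i\beta_i\log(2n\beta_i)+JX\log(2nJ)\sum_iK_i+\mathbb E\Lambda\lesssim XT_k\log^2(2T_k).$$
Here we used (11), (12), $n\le T_k$, $\sum_iK_i\lesssim T_k$, $J\lesssim\log(2T_k)$ and $\sqrt X\log X\lesssim X$.

**The steps.** At most $\Lambda$ steps have $\eta_t=1/\sum_i\nu_i$. By (9), the expected number of steps with $\|x_t-z_t\|=\rho$ is at most $2\Psi/\rho^2=2X\max_iK_i$. Every other step ends a block.

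The loop makes $n$ initial queries, one query per block and one per step. Its conditional expected cost is therefore $O(XT_k\log^2(2T_k))$. Since $\mathbb EX\le4$, the bound for loop $k$ follows.

**The total.** Sum over $k\le\lceil\log_2(\Delta/\varepsilon)\rceil$. If $\mu=0$, then $R_k=2R$, and the last terms of the $T_k$ form a geometric series.

If $\mu>0$, then $R_k^2/\Delta_k\le2/\mu$, so $T_k$ is bounded independently of $k$ and $\varepsilon$. Moreover, $R_k\le2R$, and $R_k$ decreases geometrically after $O(\log(2+\Delta/(\mu R^2)))$ loops. These observations give the two stated totals. ∎

### A.5 Proof of Corollary 4.3

**Upper bound.** Increase each $L_{0,i}$ by $n\varepsilon/R^2$. This makes these constants positive and adds at most $n$ to $T$. Put $\delta_i=f_i(w^*)-\inf f_i$, so that $\sum_i\delta_i\le n\delta$. Lemma A.3 and Cauchy–Schwarz give
$$\sum_i\sqrt{\frac{s_i(w^*)}n}\le\sum_i\sqrt{\frac{3L_{0,i}}n}+\sqrt{8\delta\sum_iL_{1,i}^2}.$$
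Now apply Theorem 4.2 with $\mu=0$.

**Lower bound.** We use Theorems 2.9 and 7.1 of Rudomanov et al. (2026), in the following form. Consider $n\ge2$ components with common constants $L_0\ge0$ and $L_1>0$, and suppose that $\Delta\ge2\varepsilon$ and $L_1^2R^2\delta\ge3\varepsilon$. Then the complexity is $\Omega(T_0/\log^2N_0)$, where $T_0$ is as in Section 1.2 and
$$N_0=4+n+(L_0+L_1^2\delta)R^2/\varepsilon+(L_1R)^2.$$

Let $S$ be a set of $r\ge2$ indices, and put $\ell_0=\min_{i\in S}L_{0,i}$ and $\ell_1=\min_{i\in S}L_{1,i}$. Take any instance with $r$ components and common constants $(r\ell_0/n,\ell_1)$. Multiply its components by $n/r$, place them at the indices in $S$, and set the remaining components to zero.

The objective and the heterogeneity are unchanged, and the new instance belongs to our class. Each query to it can be answered with at most one query to the original. The complexity of our class is therefore

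$$\tilde\Omega\Big(r+r(\ell_1R)^{2/3}+rR\sqrt{\frac{\ell_0}{n\varepsilon}}+\ell_1R\sqrt{r\Big(1+\frac\delta\varepsilon\Big)}\Big).\tag{13}$$

Taking $r=n$ gives the first term of $T$. For the others, note that any sequence $u_1\ge\dots\ge u_n\ge0$ with $u_1\le4u_2$ satisfies
$$\sum_ru_r\le(2+\log n)\max_{r\ge2}ru_r.$$
Apply this in turn to the sorted values of $L_{1,i}^{2/3}$, $\sqrt{L_{0,i}}$ and $L_{1,i}^2$. In each case, let $S$ index the $r$ largest values for a maximizing $r$. Then (13) bounds the corresponding term of $T$ up to logarithms. Since $T$ is at most four times its largest term, the claim follows. ∎
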